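# Tracking the Best Linear Predictor with Tangent Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster and Warmuth (2001) showed how an on-line algorithm with a *static bound* can be given a *shifting bound*: after each trial, project its weight vector onto a convex set on which the gradient of the underlying convex function is bounded. The usual proofs measure progress by a Bregman divergence. We measure it by the *height of a tangent plane* above the current predictor. The static update raises this height by at least the excess loss, the projection cannot lower it, and a shift of the predictor lowers it by at most slope times distance. This proves the general shifting theorem with its original constants and boundary terms. The proof uses one derivative and one telescoping sum, and it invokes neither the generalized Pythagorean theorem nor the three-point identity.

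**Keywords:** on-line learning, shifting bounds, dynamic regret, amortized analysis, projection, tangent plane

## 1. Introduction

Consider a learner that meets a sequence of examples in trials $t=1,\ldots,\ell$. It enters trial $t$ with a weight vector $w_t\in\mathbb R^n$. The example of that trial determines a loss function $L_t$. The learner is charged $L_t(w_t)$ and then updates its weights. Nothing is assumed about how the examples arise.

A *static* bound compares the total charge with the loss of one fixed predictor. A *shifting* bound compares it with the loss of a schedule $U=\langle u_1,\ldots,u_\ell\rangle$ of predictors, and contains a term for the distance that the schedule travels,

$$|||U|||_q=\sum_{t=1}^{\ell-1}\|u_{t+1}-u_t\|_q .$$

Shifting bounds were first proved for experts (Littlestone and Warmuth, 1994; Herbster and Warmuth, 1998). The main theorem of Herbster and Warmuth (2001, Theorem 10) supplies one for every algorithm that has an amortized analysis in terms of a Bregman divergence. Their proof rests on the generalized Pythagorean theorem of Bregman (1967), which they establish through Lagrange multipliers, the Kuhn–Tucker conditions and a separation theorem.

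Shorter routes are now known. Cesa-Bianchi and Lugosi (2006, Lemma 11.3) prove the Pythagorean inequality by a limit along a segment, using the fact that a difference of two divergences is affine. The Euclidean analysis of Zinkevich (2003) has been extended to mirror descent (Hall and Willett, 2013; György and Szepesvári, 2016; Jacobsen and Cutkosky, 2022). The standard argument there combines first-order optimality with the three-point identity of Chen and Teboulle (1993). It gives the shortest earlier proof of the theorem that we know, and we take it as the benchmark.

Our potential also has precedents. For the entropy it is, up to sign and a constant, the cross-entropy that Cesa-Bianchi et al. (2012) telescope in their analysis of weight sharing. Written with a convex conjugate, it belongs to the family of dual potentials used in static analyses (Grove et al., 2001). Related primal-dual arguments for drifting predictors were given by Buchbinder et al. (2012) and Bera et al. (2013). The variation along a segment in Lemma 2 is the classical one just mentioned. The contribution of this article is to carry the whole general theorem, projection included, on the tangent plane alone, with no conjugates and no calculus of divergences.

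Section 2 introduces the potential, treats the projection, and compares the argument with the benchmark. Section 3 treats the shifts. Section 4 states and proves the theorem and applies it to three algorithms. The Appendix verifies that the projection update is well defined.

## 2. Tangent planes as potential functions

Let $E\subseteq\mathbb R^n$ be convex, and let $F:E\to\mathbb R$ be convex and differentiable on the relative interior $\operatorname{ri}E$. If $E$ is not full-dimensional, fix any representative of each gradient.

**Definition 1** *At a point $w$ where $F$ has a finite gradient, the tangent plane of $F$ is the affine function*

$$T_w(u)=F(w)+\nabla F(w)\cdot(u-w).$$

By convexity $T_w\le F$ on $E$. The Bregman divergence is by definition the gap between the two:

$$D_F(u,w)=F(u)-T_w(u). \tag{1}$$

The term $F(u)$ does not depend on the learner, so we leave it out of the potential and keep only $T_w(u)$.

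### The effect of the projection update

A *projection* of $v\in\operatorname{ri}E$ onto a convex set $\Gamma\subseteq E$ is a minimizer of $D_F(\cdot,v)=F-T_v$ over $\Gamma$.

**Lemma 2** *If $w$ is a projection of $v$ onto $\Gamma$ and $F$ is differentiable at $w$, then $T_w\ge T_v$ on $\Gamma$.*

**Proof** Let $u\in\Gamma$. On $[0,1]$ the function $\varphi(s)=(F-T_v)(w+s(u-w))$ is nonnegative, and it is smallest at $s=0$ because the segment lies in $\Gamma$. Hence

$$T_w(u)-T_v(u)=\varphi(0)+\varphi'(0)\ge 0. \qquad\blacksquare$$

### An overview of the proof and of what it saves

We follow a single number, the height of the learner's tangent plane above the current predictor. During a trial the plane moves while the predictor stays put. Between trials the predictor moves while the plane stays put. The theorem is the sum of these changes.

The benchmark proof follows $D_F(u_t,w_t)$ instead. It must first derive one identity for projections and another for shifts:

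$$D_F(u,v)-D_F(u,w)=D_F(w,v)+(\nabla F(w)-\nabla F(v))\cdot(u-w),$$

$$D_F(u,w)-D_F(u',w)=F(u)-F(u')+\nabla F(w)\cdot(u'-u).$$

It then telescopes two sequences, the divergences and the values $F(u_t)$ produced by the second identity. For planes, both identities reduce to the fact that an affine function is given by its value and its slope. The second sequence never arises.

| | Herbster and Warmuth | Benchmark | This article |
|---|---|---|---|
| Projection | Pythagorean theorem for affine sets, halfspaces, then convex sets | one derivative and the three-point identity | one derivative |
| Shift | expand two divergences, then Hölder | the same | Hölder |
| Sequences telescoped | two | two | one |
| Boundary terms | four | four | two, with the same sum |

The saving over the benchmark lies in the identities and the bookkeeping. The elementary inequalities underneath, namely convexity, minimality and Hölder's inequality, are common to both proofs.

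## 3. Constraint sets and slopes

Fix $\gamma\ge0$ and $p,q\in[1,\infty]$ with $1/p+1/q=1$. The constraint set of Herbster and Warmuth consists of the points whose tangent planes have slope at most $\gamma$.

**Definition 3** $\Gamma_{F,p,\gamma}=\{w\in E:\|\nabla F(w)\|_p\le\gamma\}$.

For $w$ in this set, Hölder's inequality gives

$$T_w(u')-T_w(u)=\nabla F(w)\cdot(u'-u)\ge-\gamma\|u'-u\|_q. \tag{2}$$

## 4. The shifting bound and its applications

The next two definitions correspond to Definitions 8 and 9 of Herbster and Warmuth (2001). We suppress the learning rate, on which $a$ and $b$ may depend.

**Definition 4** *An algorithm has an amortized analysis with constants $a>0$ and $b\ge0$ if, on each trial $t$, it updates any $w\in\operatorname{ri}E$ to a vector $v\in\operatorname{ri}E$ such that*

$$aL_t(w)-bL_t(u)\le D_F(u,w)-D_F(u,v)=T_v(u)-T_w(u)\qquad\text{for all }u\in E. \tag{3}$$

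**Definition 5** *Suppose that $\Gamma=\Gamma_{F,p,\gamma}$ is convex. The constrained algorithm starts at any $w_1\in\operatorname{ri}E$. On trial $t$ it updates $w_t$ to $v_t$ by the original algorithm, and then takes $w_{t+1}\in\operatorname{ri}E$ to be the projection of $v_t$ onto $\Gamma$.*

Under the standing assumptions of Herbster and Warmuth, this projection exists, is unique, and lies in $\operatorname{ri}E$ (Proposition 9). We now prove their Theorem 10.

**Theorem 6 (Herbster and Warmuth, 2001)** *Let an algorithm have an amortized analysis with constants $a$ and $b$. For every schedule $U\in\Gamma^\ell$, the constrained algorithm satisfies*

$$\sum_{t=1}^{\ell}L_t(w_t)\le\frac ba\sum_{t=1}^{\ell}L_t(u_t)+\frac1a\Big[D_F(u_1,w_1)-D_F(u_\ell,w_{\ell+1})+F(u_\ell)-F(u_1)+\gamma|||U|||_q\Big]. \tag{4}$$

**Proof** Write $T_t=T_{w_t}$. Lemma 2 gives $T_{t+1}(u_t)\ge T_{v_t}(u_t)$. We may therefore apply (3) to the first sum below, and we apply (2) to the second:

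$$\begin{aligned}
T_{\ell+1}(u_\ell)-T_1(u_1)
&=\sum_{t=1}^{\ell}\big[T_{t+1}(u_t)-T_t(u_t)\big]+\sum_{t=1}^{\ell-1}\big[T_{t+1}(u_{t+1})-T_{t+1}(u_t)\big]\\
&\ge\sum_{t=1}^{\ell}\big[aL_t(w_t)-bL_t(u_t)\big]-\gamma|||U|||_q .
\end{aligned} \tag{5}$$

By (1), this is (4). $\blacksquare$

The one lemma used is itself a special case of the theorem. Take $\ell=1$, zero loss, and the algorithm that leaves its weights unchanged. Then (4) says exactly that $T_{w_2}\ge T_{w_1}$ on $\Gamma$. Any proof of Theorem 6 must therefore establish Lemma 2 for these constraint sets.

We turn to gradient descent (GD) and to the unnormalized and normalized exponentiated gradient algorithms (EGU and EG). Their static analyses are due to Cesa-Bianchi et al. (1996) and Kivinen and Warmuth (1997). Let $\mathcal P_n$ be the probability simplex and let $H(u)=-\sum_i u_i\ln u_i$. For EGU and EG put $\gamma=\ln(n/\alpha)$, where $0<\alpha\le1$.

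| | GD | EGU | EG |
|---|---|---|---|
| $E$ | $\mathbb R^n$ | $[0,\infty)^n$ | $\mathcal P_n$ |
| $F(w)$ | $\frac12\sum_i w_i^2$ | $\sum_i(w_i\ln w_i-w_i)$ | as for EGU |
| $T_w(u)$ | $\sum_i(u_iw_i-\frac12w_i^2)$ | $\sum_i(u_i\ln w_i-w_i)$ | $\sum_i u_i\ln w_i-1$ |
| $p$ | $2$ | $\infty$ | $\infty$ |
| $\Gamma$ | ball of radius $\gamma$ about $0$ | $[\frac\alpha n,\frac n\alpha]^n$ | $[\frac\alpha n,1]^n\cap\mathcal P_n$ |
| $w_1$ | $0$ | $(\frac1n,\ldots,\frac1n)$ | $(\frac1n,\ldots,\frac1n)$ |

**Corollary 7** *Assume (3), let $U\in\Gamma^\ell$, and put $R=\sum_t[aL_t(w_t)-bL_t(u_t)]$. In the three settings of the table we have, respectively,*

$$R\le\tfrac12\|u_\ell\|_2^2+\gamma|||U|||_2, \tag{6}$$

$$R\le\|u_1\|_1\ln n+1-H(u_\ell)-\|u_\ell\|_1+\gamma|||U|||_1, \tag{7}$$

$$R\le\ln n+\tfrac12\gamma|||U|||_1. \tag{8}$$

**Proof** For GD and EGU, use $T_{\ell+1}(u_\ell)\le F(u_\ell)$ in (5) and read $T_1(u_1)$ from the table.

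For EG we have $T_{\ell+1}(u_\ell)\le-1$ and $T_1(u_1)=-\ln n-1$. The gradients on $\Gamma$ have coordinates in $[-\gamma,0]$, and the coordinates of $u'-u$ sum to zero. Adding $\gamma/2$ to each coordinate of the gradient thus leaves the inner product in (2) unchanged, and shows that (2) holds with $\gamma/2$ in place of $\gamma$. $\blacksquare$

Inserting the static constants $a$ and $b$ gives Theorems 14–16 of Herbster and Warmuth (2001), with one correction. Their EGU bounds have $+H(u_\ell)+\|u_\ell\|_1$, whereas their Theorem 10 yields the signs in (7). The printed form follows from (7) when no coordinate of $u_\ell$ exceeds $e$, but it can fail otherwise. For $n=\ell=1$, $\alpha=e^{-2}$, $u_1=e^2$ and the example $(x_1,y_1)=(0,0)$, it asserts that $0\le1-e^2$.

### 4.1 An extension to sparse predictors

The proof of Theorem 6 uses the assumption $u_t\in\Gamma$ only through Lemma 2. To admit other predictors, it suffices to bound how far the projection can lower the plane above them. This gives Theorem 18 of Herbster and Warmuth (2001), with the same correction of signs.

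**Corollary 8** *For EGU under (3), the bound (7) holds for all schedules in $[0,n/\alpha]^n$ once $\alpha(\ell-1)$ is added to its right-hand side.*

**Proof** The divergence $D_F(\cdot,v)$ is a sum of convex functions of single coordinates, the $i$th having its minimum at $v_i$. So the projection $w$ clips each $v_i$ to $[\alpha/n,n/\alpha]$. For $u\in[0,n/\alpha]^n$,

$$T_w(u)-T_v(u)=\sum_{i=1}^n\int_{v_i}^{w_i}\Big(\frac{u_i}{z}-1\Big)\,dz\ge-\alpha .$$

Indeed, a coordinate that is raised contributes at least $-\alpha/n$. A coordinate that is lowered contributes at least $0$, since then $z\ge n/\alpha\ge u_i$ throughout.

Use this inequality in place of Lemma 2 on the first $\ell-1$ trials. The last projection does not affect the loss, so we may end (5) at $T_{v_\ell}(u_\ell)\le F(u_\ell)$. $\blacksquare$

## 5. Conclusion

The general shifting bound records the changes in the height of one tangent plane. Once the iterates are given, the proof makes no use of strict convexity, of the uniqueness of projections, or of the dimension. It applies to any convex set on which the gradient is bounded in some norm, with shifts measured in the dual norm. In particular, it covers gradient descent on a ball in a Hilbert space.

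## Appendix: The Projection Update Is Well Defined

Herbster and Warmuth assume that $E$ is closed, that $F$ is strictly convex and differentiable, and that the constraint set is closed, convex and meets $\operatorname{ri}E$. They also impose a condition on the relative boundary $\operatorname{bd}E$:

$$(\nabla F(w)-\nabla F(v))\cdot(u-w)<0\qquad\text{for all }w\in\operatorname{bd}E\text{ and }u,v\in\operatorname{ri}E. \tag{9}$$

The left-hand side is a directional derivative and may be $-\infty$. We need closedness, strict convexity and (9) only to know that the algorithm can be run. The argument is the standard one.

**Proposition 9** *Under these assumptions, every $v\in\operatorname{ri}E$ has exactly one projection onto $\Gamma=\Gamma_{F,p,\gamma}$, and it lies in $\operatorname{ri}E$.*

**Proof** We may assume that $E$ has more than one point. The function $g=F-T_v$ is strictly convex and nonnegative, and it vanishes only at $v$. In the affine hull of $E$, take a sphere about $v$ whose radius $\rho>0$ is small enough that it lies in $\operatorname{ri}E$. On this sphere $g$ has a minimum $\delta>0$. By convexity, $g(z)\ge\delta\|z-v\|_2/\rho$ for all $z\in E$ outside the sphere. Since $g$ is continuous on the closed set $\Gamma$, it attains its minimum there. The minimizer $w$ is unique by strict convexity.

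Choose $u\in\Gamma\cap\operatorname{ri}E$. The derivative of $g$ at $w$ in the direction $u-w$ is nonnegative by minimality, so (9) rules out $w\in\operatorname{bd}E$. $\blacksquare$
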